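\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[The price of an unbounded density]{On the price of an unbounded density in $\infty$-Wasserstein distance: sharp rates under an isoperimetric inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Liu and Lu showed that, for a density bounded below on an interval, the rate of convergence of the empirical measure in $\infty$-Wasserstein distance does not require an upper bound on the density. Their hypothesis is the one-dimensional isoperimetric inequality. We prove that under the $d$-dimensional isoperimetric inequality the upper bound can also be dropped for every $d\ge3$, but not for $d=2$. Among densities on the unit square that satisfy the planar isoperimetric inequality with a fixed small constant and lie between $1/2$ and $\Lambda\ge2$, the worst expected distance has exact order $n^{-1/2}\min\{\Lambda^{1/2}(\log n)^{3/4},\log n\}$, and no other estimator has a better order. A single density with this isoperimetric property, blowing up arbitrarily slowly at one point, already violates the Leighton--Shor rate. We also find the optimal rate under an isoperimetric inequality of any dimension $q\ge1$, for measures on $\R^d$ with $d\ge2$.
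\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent samples from a probability measure $\nu$ on $\R^d$, and let
$$\nu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$$
be their empirical measure. We study the $\infty$-Wasserstein distance
$$W_\infty(\nu,\nu_n)=\inf_\pi\ \operatorname{ess\,sup}_\pi|x-y|,$$
where $\pi$ runs over the couplings of $\nu$ and $\nu_n$. Our aim is to determine how much this distance can grow when $\nu$ keeps the isoperimetric behaviour of Lebesgue measure but its density is allowed to be large.

\subsection{Motivation and Related Work}

For the uniform measure on $(0,1)^d$, Leighton and Shor \cite{LS} and Shor and Yukich \cite{SY} proved that $W_\infty(\nu,\nu_n)$ is of order
\begin{equation}\label{classical}
\frac{(\log n)^{3/4}}{n^{1/2}}\quad(d=2),\qquad \Big(\frac{\log n}{n}\Big)^{1/d}\quad(d\ge3).
\end{equation}
Garc\'ia Trillos and Slep\v cev \cite{GTS} extended these rates to densities bounded above and below on bounded connected Lipschitz domains. The rates have since been applied to spectral clustering \cite{GTS2} and to regularized optimal transport \cite{GNS}.

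Liu, Liu and Lu \cite{LLL} removed the upper bound in dimension one. They obtained the rate $n^{-1/2}$ for every density $\rho\ge\lambda>0$ on $(0,1)$, treated densities with finitely many zeros, and expressed the expectation that similar results hold in higher dimensions. The one-dimensional theory is also developed in \cite{BL}. For general measures, $W_\infty$ can be bounded in terms of $W_p$ with $p<\infty$ \cite{JR}, for which rates are known \cite{FG}, but this comparison loses a power of $n$. Minimax rates for finite $p$ are studied in \cite{NWB}.

For $d\ge2$, a lower bound on the density is by itself too weak to give \eqref{classical}. If half of the mass is uniform and half sits in a very narrow spike, then the sampling error of the spike, of order $n^{-1/2}$, has to be absorbed by a ball of radius at least of order $n^{-1/(2d)}$. The cause is a heavy set with a light boundary layer, and the condition that excludes such sets is an isoperimetric inequality.

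Let $S$ be the support of $\nu$. A pair $(A,B)$ of nonempty Borel subsets of $S$ is \emph{$r$-separated} if $|a-b|\ge r$ for all $a\in A$ and $b\in B$. For such a pair we put
$$\gamma=1-\nu(A)-\nu(B),\qquad m=\min\{\nu(A),\nu(B)\}+\gamma .$$
We say that $\nu$ satisfies the isoperimetric inequality of dimension $q\ge1$, with constant $\kappa>0$, if
\begin{equation}\tag{$I_q$}
\gamma\ge\kappa\, r\, m^{1-1/q}\qquad\text{for all $r>0$ and all $r$-separated pairs.}
\end{equation}
For a density with support $[0,1]$, condition $(I_1)$ says exactly that $\rho\ge\kappa$ almost everywhere, which is the hypothesis of \cite[Theorem 1.1]{LLL}. Every density bounded above and below on $(0,1)^d$ satisfies $(I_d)$; see Lemma \ref{basic}. We therefore ask whether $(I_d)$ alone implies \eqref{classical}.

\subsection{Main Results}

Our first result gives upper bounds. It does not require $\nu$ to have a density.

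\begin{theorem}\label{upper}
Let $\nu$ be a probability measure on $\R^d$ satisfying $(I_q)$ with constant $\kappa$. There is $C=C(d,q,\kappa)$ such that for all $n\ge2$,
$$\E W_\infty(\nu,\nu_n)\le C\begin{cases} n^{-1/2}, & 1\le q<2,\\ n^{-1/2}\log n, & q=2,\\ (\log n/n)^{1/q}, & q>2.\end{cases}$$
\end{theorem}

Taking $q=d$, we see that the answer to our question is yes for $d\ge3$. For $d=2$ the bound exceeds \eqref{classical} by a factor $(\log n)^{1/4}$. The next two theorems show that this loss is real and describe how it appears as the density grows. From now on $D=(0,1)^2$ and
$$r_n(\Lambda)=\frac{\min\{\Lambda^{1/2}(\log n)^{3/4},\ \log n\}}{n^{1/2}} .$$

\begin{theorem}\label{example}
There are absolute constants $\kappa_0,c>0$ with the following property. For every nondecreasing $g:[0,\infty)\to[1,\infty)$ there is a probability measure $\nu$ on $D$ which satisfies $(I_2)$ with constant $\kappa_0$, whose density obeys
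$$\tfrac12\le\rho(z)\le g\big(\log_2(8/|z|)\big),$$
and for which, outside an event of probability $O((\log n)^{-3/2})$,
$$W_\infty(\nu,\nu_n)\ge c\, r_n\big(g(c\log n)\big).$$
\end{theorem}

\begin{rem}
The measure $\nu$ does not depend on $n$. If $g$ is unbounded, however slowly it grows, then $n^{1/2}(\log n)^{-3/4}W_\infty(\nu,\nu_n)\to\infty$ in probability. So in the plane the upper bound assumed in \cite{GTS} cannot be replaced by any unbounded envelope of this form, even if one keeps both the lower bound and $(I_2)$.
\end{rem}

\begin{theorem}\label{minimax}
For $0<\kappa\le\kappa_0$ and $2\le\Lambda\le\infty$, let $\cP(\kappa,\Lambda)$ be the set of probability measures on $D$ that satisfy $(I_2)$ with constant $\kappa$ and have a density with $\frac12\le\rho\le\Lambda$. Then for all $n\ge2$,
$$c\,r_n(\Lambda)\le\inf_{\widehat\nu}\sup_{\nu\in\cP(\kappa,\Lambda)}\E W_\infty(\nu,\widehat\nu)\le\sup_{\nu\in\cP(\kappa,\Lambda)}\E W_\infty(\nu,\nu_n)\le C\,r_n(\Lambda).$$
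Here $\widehat\nu$ runs over all estimators based on $X_1,\dots,X_n$, the constant $c>0$ is absolute, and $C$ depends only on $\kappa$.
\end{theorem}

Thus the price of a large density is a factor $\Lambda^{1/2}$ until $\Lambda$ reaches $(\log n)^{1/2}$, and after that it stops growing.

We describe the proofs briefly. For Theorem \ref{upper} we replace $\nu$ by a graph whose edge capacities are masses of cells, and we move the sampling error along a flow. The main step is Lemma \ref{routing}, which turns isoperimetry into flows that depend linearly on the error. General oblivious routing \cite{Racke} is also linear, but it loses a logarithm that we cannot afford. We use instead the dual potentials of optimal transport with a capacity constraint, a problem studied by Korman and McCann \cite{KM}.

For the lower bounds we choose a curve adaptively, scale by scale, so that it encloses too many sample points. This idea is due to Leighton and Shor \cite{LS}; see also \cite{DW}. We fix the possible curves in advance, as a sheared version of the graph of Laakso \cite{Laakso}, and we make the density large inside its loops. This increases the fluctuations and leaves the mass near the curves unchanged. A second family of heavy strips shields the loops from one another and gives $(I_2)$.

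\begin{Corollary}\label{cor}
\begin{enumerate}
\item For every $\beta\in[\frac34,1]$ there is a density on $D$ that satisfies $(I_2)$ and $\frac12\le\rho(z)\le(\log_2(8/|z|))^{2\beta-3/2}$, and for which $\E W_\infty(\nu,\nu_n)$ has exact order $n^{-1/2}(\log n)^\beta$.
\item For every $d\ge2$ and $q\ge1$ there is a measure on $\R^d$ that satisfies $(I_q)$ with some constant, and for which $\E W_\infty(\nu,\nu_n)$ has exactly the order given in Theorem \ref{upper}.
\end{enumerate}
\end{Corollary}

\subsection{Discussion}

The consistency proof for spectral clustering in \cite{GTS2} uses a kernel width much larger than $W_\infty(\nu,\nu_n)$, and \cite{LLL} proposes the same rule for unbounded densities. Under $(I_d)$ with $d\ge3$, this rule allows the same widths as for bounded densities. Under $(I_2)$ in the plane it can force the width above $n^{-1/2}\log n$. This is a statement about the rule; we do not claim that spectral clustering itself fails at smaller widths.

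Section 2 collects notation and standard tools. Theorems \ref{upper}, \ref{example} and \ref{minimax} are proved in Sections 3.1, 3.2 and 3.3, and Corollary \ref{cor} in Section 3.4.

\section{Preliminaries and notations}

\subsection{Notations}

Balls $B(x,r)$ are open, and $E^r$ is the open $r$-neighbourhood of a set $E$. The definition of $W_\infty$ gives
\begin{equation}\label{hall}
W_\infty(\mu,\mu')<r\quad\Longrightarrow\quad \mu'(E)-\mu(E)\le\mu(E^r\setminus E)\ \text{ for every Borel set }E .
\end{equation}
Every separated pair has $m\ge\gamma$. It also has $m>0$, because each of $\R^d\setminus A$ and $\R^d\setminus B$ contains a ball centred in $S$.

A \emph{network} is a finite connected graph with vertex set $V$, a probability vector $(p_x)_{x\in V}$ with positive entries, and edge capacities $c_e>0$. For $U\subset V$, let $\partial U$ be the set of edges leaving $U$ and $c(\partial U)$ their total capacity. A \emph{flow} is an antisymmetric function on oriented edges, and its divergence at a vertex is the net outflow. We write $\|f\|_t$ for the norm of $L^t(p)$, and
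$$\|\nabla f\|=\sum_{e=\{y,y'\}}c_e|f(y)-f(y')|.$$
For $0<s\le1$ put
$$H(s)=\max\Big\{\frac{p(U)}{c(\partial U)}:\ 0<p(U)\le\min(s,\tfrac12)\Big\},$$
with $\max\emptyset=0$. Integrating over level sets gives
\begin{equation}\label{coarea}
\|f\|_1\le H(s)\|\nabla f\|\qquad\text{if } f\ge0\text{ and } p(f>0)\le\min(s,\tfrac12).
\end{equation}

\subsection{Useful lemmas}

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $\nu$ satisfies $(I_q)$ with constant $\kappa$, and $\nu'$ is a probability measure with $0<a\le d\nu'/d\nu\le b$, then $\nu'$ satisfies $(I_q)$ with constant $\kappa a/b$.
\item Let $\nu$ have a positive density $\rho$ on $(0,1)^d$. If $\rho$ is constant and $q=d$, or if $q>d$ and $\rho^{1/(q-d)}$ is concave, then $\nu$ satisfies $(I_q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Passing from $\nu$ to $\nu'$ multiplies $\gamma$ by at least $a$ and $m$ by at most $b$, and $b\ge1$.

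(2) Borell's theorem \cite{Borell} gives $\nu((1-t)K+tS)^{1/q}\ge(1-t)\nu(K)^{1/q}+t$ for $t\in[0,1]$ and compact $K\subset S$ of positive measure. Let $(A,B)$ be $r$-separated with $\nu(A)\le\nu(B)$. Take $t=r/(2\sqrt d)$, and let $K$ be the closed $r/4$-neighbourhood of $A$ in $S$. Then $(1-t)K+tS$ misses $B$, so $m^{1/q}-\nu(A)^{1/q}\ge t(1-2^{-1/q})$. Finally, $\gamma=m-\nu(A)\ge m^{1-1/q}(m^{1/q}-\nu(A)^{1/q})$.
\end{proof}

\begin{lemma}\label{gale}
Let $(V_x)_{x\in V}$ be a Borel partition of $S$ indexed by a network of maximal degree at most $\Delta$, with $p_x=\nu(V_x)$ and $c_{\{x,y\}}=\min(p_x,p_y)$. Suppose that $\operatorname{diam}(V_x\cup V_y)\le R$ whenever $x$ and $y$ are equal or adjacent. Put $\widehat p_x=\nu_n(V_x)$. If $|\widehat p(U)-p(U)|\le c(\partial U)/\Delta$ for all $U\subset V$, then $W_\infty(\nu,\nu_n)\le R$.
\end{lemma}

\begin{proof}
By the max-flow min-cut theorem \cite{Gale}, there is a flow with divergence $p-\widehat p$ that is bounded by $c_e/\Delta$ on each edge. The total amount leaving $x$ is at most $p_x$. Moving these amounts across one edge each gives a coupling of $p$ and $\widehat p$ supported on equal or adjacent vertices. Lift it to $\nu$ and $\nu_n$ by using product measures on the sets $V_x\times V_y$.
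\end{proof}

\begin{lemma}[{\cite{LS}, \cite[Theorem 1.1]{GTS}}]\label{LSlemma}
Let $\mu$ be the uniform measure on $D$ and $\mu_M$ the empirical measure of $M\ge2$ samples. For each $a>1$ there is $C_a$ such that $W_\infty(\mu,\mu_M)\le C_a(\log M)^{3/4}M^{-1/2}$ outside an event of probability at most $C_aM^{-a}$.
\end{lemma}

We also use two classical inequalities. By Bernstein's inequality, the average $\zeta$ of $n$ independent centred variables, bounded by $b$ in absolute value and of variance at most $v$, satisfies
\begin{equation}\label{bernstein}
\PP(|\zeta|>t)\le2\exp\Big(-\frac{nt^2}{2v+2bt/3}\Big).
\end{equation}
By Hardy's inequality, a nonincreasing function $u\ge0$ on $(0,1]$ satisfies
\begin{equation}\label{hardy}
\sum_{j\ge0}2^j\Big(\int_0^{2^{-j}}u\Big)^2\le2\int_0^1\Big(\frac1s\int_0^su\Big)^2ds\le8\int_0^1u^2 .
\end{equation}

\section{Convergence of empirical measure}

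\subsection{Proof of Theorem \ref{upper}}

For a network and $0<s\le1$, let $\Pi_s$ be the set of kernels $\pi:V\times V\to[0,1/s]$ such that $\sum_yp_y\pi(x,y)=1$ for all $x$ and $\sum_xp_x\pi(x,y)=1$ for all $y$. The set $\Pi_1$ contains only the constant kernel. For $s\le\min_xp_x$, the set $\Pi_s$ contains the identity kernel $\mathbf 1_{x=y}/p_x$.

\begin{lemma}\label{routing}
Every network has the following properties.
\begin{enumerate}
\item Let $\Gamma^2=\sum_{j\ge0}2^jH(2^{-j})^2$. There are flows $\varphi^x$, $x\in V$, with divergence $\delta_x-p$, such that on every edge
$$|\varphi^x(e)|\le1,\qquad\sum_xp_x\varphi^x(e)^2\le512\,\Gamma^2c_e^2 .$$
\item For each $i\ge0$ there is $\pi_i\in\Pi_{2^{-i}}$ such that for all $f:V\to\R$,
$$\sum_{x,y}p_xp_y\pi_i(x,y)|f(x)-f(y)|\le8\|\nabla f\|\sum_{j\ge i}H(2^{-j}).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\langle F\rangle=\sum_{x,y}p_xp_yF(x,y)$. For $v:V\to\R$ let
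$$M_s(v)=\max\Big\{\sum_xp_xa_xv(x):\ 0\le a_x\le1/s,\ \sum_xp_xa_x=1\Big\}=\frac1s\int_0^sv^*,$$
where $v^*$ is the decreasing rearrangement of $v$ with respect to $p$. Fix $\Phi:V\times V\to\R$. Put $T(s)=\max_{\pi\in\Pi_s}\langle\pi\Phi\rangle$, and for $e=\{y,y'\}$ put $g_e(x)=|\Phi(x,y)-\Phi(x,y')|$.

\medskip
\textbf{\emph{Step 1:}} We show that for $s=1,\frac12,\frac14,\dots$,
\begin{equation}\label{key}
T(s/2)-T(s)\le8H(s)\sum_ec_eM_s(g_e).
\end{equation}

For $s=1$, let $\alpha(x)$ be a $p$-median of $\Phi(x,\cdot)$. Any $\pi\in\Pi_{1/2}$ has $|\pi-1|\le1$, so
$$\langle\pi\Phi\rangle-T(1)=\langle(\pi-1)(\Phi-\alpha)\rangle\le\langle|\Phi-\alpha|\rangle .$$
Applying \eqref{coarea} to the positive and negative parts of $\Phi(x,\cdot)-\alpha(x)$ gives \eqref{key}.

Now let $s\le\frac12$, and let $\pi$ attain $T(s)$. By linear programming duality there are functions $\alpha,\beta$ such that $\pi(x,y)=1/s$ where $\Phi(x,y)>\alpha(x)+\beta(y)$, and $\pi(x,y)=0$ where $\Phi(x,y)<\alpha(x)+\beta(y)$. The column $\pi(\cdot,y)$ therefore attains the maximum in
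$$b(y):=M_s\big(\Phi(\cdot,y)-\alpha\big).$$
It follows that
$$b\ge\beta,\qquad T(s)=\sum_xp_x\alpha(x)+\sum_yp_yb(y).$$
Since $M_s$ is monotone and subadditive, we also have $|b(y)-b(y')|\le M_s(g_e)$ for $e=\{y,y'\}$.

Let $F(x,y)=(\Phi(x,y)-\alpha(x)-b(y))_+$. Every $\pi'\in\Pi_{s/2}$ satisfies $\langle\pi'\Phi\rangle\le T(s)+\langle\pi'F\rangle$, so
$$T(s/2)-T(s)\le\frac2s\langle F\rangle .$$
Where $F>0$ we have $\pi=1/s$. Hence the support of each row $F(x,\cdot)$ has mass at most $s$, and \eqref{coarea} gives
$$\langle F\rangle\le H(s)\sum_{e=\{y,y'\}}c_e\sum_xp_x|F(x,y)-F(x,y')| .$$
For the same reason,
$$|F(x,y)-F(x,y')|\le s\big(\pi(x,y)+\pi(x,y')\big)\big(g_e(x)+M_s(g_e)\big).$$
The $p$-average of the right side over $x$ is at most $4sM_s(g_e)$. This proves \eqref{key}.

\medskip
\textbf{\emph{Step 2:}} We prove (1). Sum \eqref{key} over all $s=2^{-j}$, and use the Cauchy--Schwarz inequality and \eqref{hardy}. Since the identity kernel belongs to $\Pi_s$ for small $s$, we get
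\begin{equation}\label{dual}
\sum_xp_x\sum_y\Phi(x,y)(\mathbf 1_{x=y}-p_y)\le8\sqrt8\,\Gamma\sum_ec_e\|g_e\|_2 .
\end{equation}
Consider the matrices $(\operatorname{div}\varphi^x(y))_{x,y}$, where the flows satisfy $\sum_xp_x\varphi^x(e)^2\le512\,\Gamma^2c_e^2$ for all $e$. They form a compact convex set. Its support function at $\Phi$, for the pairing on the left of \eqref{dual}, is the right side of \eqref{dual}. As $\Phi$ is arbitrary, the set contains $(\mathbf 1_{x=y}-p_y)_{x,y}$.

Finally, cancel the directed cycles in each $\varphi^x$. This keeps the divergence and increases no $|\varphi^x(e)|$. An acyclic flow with total supply at most one is bounded by one on every edge.

\medskip
\textbf{\emph{Step 3:}} We prove (2). Let $\varrho$ be a pseudometric on $V$ with $\sum_ec_e\varrho(e)\le1$, and take $\Phi=-\varrho$. Then $g_e\le\varrho(e)$, and $T(s)=0$ for small $s$. Summing \eqref{key} over $s\le2^{-i}$ gives
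$$\min_{\pi\in\Pi_{2^{-i}}}\langle\pi\varrho\rangle\le8\sum_{j\ge i}H(2^{-j}).$$
These pseudometrics form a compact convex set, so by the minimax theorem one kernel $\pi_i$ works for all of them. For nonconstant $f$, take $\varrho(x,y)=|f(x)-f(y)|/\|\nabla f\|$.
\end{proof}

The lemma yields a bound for an arbitrary isoperimetric profile. The integral in it is familiar from isoperimetric criteria for the transience of random walks \cite{Thomassen}.

\begin{prop}\label{profile}
Fix $r>0$ and a nondecreasing function $I:(0,1]\to(0,\infty)$ with $J:=\int_0^1I(s)^{-2}ds<\infty$. If every $r$-separated pair satisfies $\gamma\ge I(m)$, then
$$\PP\big(W_\infty(\nu,\nu_n)>9r\big)\le6^dJ\exp(-c_d\,n/J),$$
where $c_d>0$ depends only on $d$.
\end{prop}

\begin{proof}
We may assume $\operatorname{diam}S>9r$. Every $r$-separated pair satisfies $J\ge m/I(m)^2\ge m/\gamma^2\ge1/\gamma$. Applied to $(\{x\},S\setminus B(x,r))$, this gives $\nu(B(x,r))\ge1/J$ for $x\in S$.

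Let $V$ be a maximal subset of $S$ with mutual distances at least $2r$. Then $2\le|V|\le J$. Let $(V_x)$ be the Voronoi partition of $S$, with ties broken in a fixed order. We have $S\cap B(x,r)\subset V_x\subset B(x,2r)$, so $p_x:=\nu(V_x)\ge1/J$. Join $x$ and $y$ when $0<|x-y|\le5r$, with capacity $\min(p_x,p_y)$. By comparison of volumes the degrees are at most $6^d$.

Let $0<p(U)\le\frac12$. We claim that
\begin{equation}\label{cut}
c(\partial U)\ge\min\{p(U),I(p(U))\}.
\end{equation}
Choose an endpoint of smaller mass on each edge of $\partial U$, and let $Y$ be the set of chosen vertices. Then $c(\partial U)\ge p(Y)$. If $Y$ contains $U$ or $V\setminus U$, then $p(Y)\ge p(U)$. Otherwise, the union of the cells indexed by $U\setminus Y$ and the union of those indexed by $V\setminus(U\cup Y)$ form an $r$-separated pair with $\gamma=p(Y)$ and $m\ge p(U)$. This proves \eqref{cut}.

In particular the graph is connected, and Lemma \ref{gale} applies with $\Delta=6^d$ and $R=9r$. By \eqref{cut},
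$$H(s)\le\mathbf 1_{s\ge1/J}+\int_0^s\frac{dt}{I(t)} ,$$
so \eqref{hardy} gives $\Gamma^2\le4J+16J=20J$.

Let $x_i$ be the index of the cell containing $X_i$, and take the flows of Lemma \ref{routing}(1). The flow
$$\Theta=\frac1n\sum_{i=1}^n\varphi^{x_i}-\sum_xp_x\varphi^x$$
has divergence $\widehat p-p$. Apply \eqref{bernstein} with $b=2$ and $v=512\cdot20Jc_e^2$. Since $c_e\le Jc_e^2$, we obtain
$$\PP(|\Theta(e)|>6^{-d}c_e)\le2\exp(-c_dn/J).$$
There are at most $6^dJ/2$ edges. If none of these events occurs, the hypothesis of Lemma \ref{gale} holds.
\end{proof}

\begin{rem}
Suppose that $S=[0,1]$ and that every subinterval of length $r$ has mass at least $cr^{k+1}$. Taking $I\equiv cr^{k+1}$ recovers the rate $(\log n/n)^{1/(2(k+1))}$ obtained in \cite{LLL} for densities with zeros of order $k$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $m>0$ and $m\ge\gamma$, condition $(I_q)$ gives $\gamma\ge s_0:=(\kappa r)^q$ for every $r$-separated pair. In particular $\operatorname{diam}S\le1/\kappa$, so we need only consider $\kappa r\le1$. Proposition \ref{profile} applies with $I(s)=\kappa r\max(s,s_0)^{1-1/q}$.

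\medskip
\textbf{\emph{Step 1: $q\ge2$.}} Integration gives $J\le C_q/s_0$ for $q>2$, and $J=(1+\log(1/s_0))/s_0$ for $q=2$. Choose $r$ so that $s_0=C\log n/n$ in the first case and $s_0=C(\log n)^2/n$ in the second. For $C$ large, $\PP(W_\infty(\nu,\nu_n)>9r)\le6^d/n$. Hence $\E W_\infty(\nu,\nu_n)\le9r+6^d/(\kappa n)$.

\medskip
\textbf{\emph{Step 2: $q<2$.}} Fix $t>2$ with $1/q-1/t>1/2$. It suffices to prove that
\begin{equation}\label{tail}
\PP\big(W_\infty(\nu,\nu_n)>9r\big)\le C(\kappa r\sqrt n)^{-t}\qquad\text{for } n^{-1/2}\le\kappa r\le1 .
\end{equation}
We may assume $\operatorname{diam}S>9r$, and we use the network from the proof of Proposition \ref{profile}. Here $p_x\ge s_0\ge1/n$, so \eqref{cut} gives $c(\partial U)\ge\kappa r\,p(U)^{1-1/q}$ whenever $0<p(U)\le\frac12$. Thus $H(s)\le s^{1/q}/(\kappa r)$.

Let $N$ be the least integer with $2^{-N}\le\min_xp_x$, so that $2^N\le2n$. For $0\le j<N$ put $K_jf(x)=\sum_yp_y\pi_j(x,y)f(y)$, with $\pi_j$ from Lemma \ref{routing}(2). Let $A_N$ be the identity and $A_j=A_{j+1}K_j$. The kernel $A_j(x,y)$ of $A_j$ belongs to $\Pi_{2^{-j}}$, and $A_0f$ is the mean of $f$.

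Take $U$ with $0<p(U)\le\frac12$, and set $f=\mathbf 1_U$, $f_j=f-K_jf$ and $a=c(\partial U)/(\kappa r)$. Then $f-p(U)=\sum_{j<N}A_{j+1}f_j$. Each $f_j$ has mean zero, so
$$\widehat p(U)-p(U)=\sum_{j<N}\sum_yp_y\zeta_j(y)f_j(y),\qquad \zeta_j(y)=\frac1n\sum_{i=1}^nA_{j+1}(x_i,y)-1 .$$
Denote conjugate exponents by primes. Lemma \ref{routing}(2) gives $\|f_j\|_1\le C2^{-j/q}a$. Since $K_j$ is a contraction on $L^{q'}(p)$, we also have $\|f_j\|_{q'}\le2p(U)^{1-1/q}\le2a$. By interpolation, $\|f_j\|_{t'}\le C2^{-j(1/q-1/t)}a$. H\"older's inequality now yields
$$|\widehat p(U)-p(U)|\le\frac{C\,\Xi}{\kappa r}\,c(\partial U),\qquad \Xi=\sum_{j<N}2^{-j(1/q-1/t)}\|\zeta_j\|_t .$$
The variable $\Xi$ does not depend on $U$, and by taking complements the inequality holds for all $U$.

The centred summands of $\zeta_j(y)$ have absolute value and variance at most $2^{j+1}\le2n$. Integrating \eqref{bernstein} gives $(\E|\zeta_j(y)|^t)^{1/t}\le C(2^j/n)^{1/2}$. By the choice of $t$, it follows that $(\E\,\Xi^t)^{1/t}\le Cn^{-1/2}$. Markov's inequality and Lemma \ref{gale} give \eqref{tail}.
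\end{proof}

\subsection{Proof of Theorem \ref{example}}

The density is assembled from finite pieces, which we call gadgets. Consider the open convex pentagon
$$Q=\{(x,y):\ 0<x<1,\ -\tfrac12\min(x,1-x)<y<1\}.$$
It contains two rectangles, the \emph{core} $(\frac7{16},\frac9{16})\times(-\frac1{64},\frac1{64})$ and the \emph{roof} $(0,1)\times(\frac12,\frac34)$. Its \emph{axis} is $(0,1)\times\{0\}$. With $\tau(x)=(1-|x-4|)_+$, define ten affine maps on $Q$ by
\begin{align*}
F_i(x,y)&=\tfrac18\,(i+x,\ y), && i=0,1,2,5,6,7,\\
F_i^\pm(x,y)&=\tfrac18\,\big(i+x,\ \pm(\tau(i+x)+y)\big), && i=3,4 .
\end{align*}
The ten images of the axis form a segment whose middle quarter is replaced by a diamond-shaped loop around the core.

In the coordinates $(X,Y)=(8x,8y)$, the set $F_i^\pm(Q)$ lies in
$$\{i<X<i+1,\ \ \tau(X)/2<\pm Y<\tau(X)+1\},$$
and over $3\le X\le5$ the lower boundary of $Q$ is $Y=-(3+\tau(X))/2$. The set $F_i(Q)$ lies in $Q\cap\{i<X<i+1,\ Y<1\}$. Consequently:
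\begin{itemize}
\item[$(*)$] The ten images of $Q$, the core and the roof are pairwise disjoint subsets of $Q$. Every point of the core or the roof is at vertical distance at least $\frac1{64}$ from the ten images and from the complement of $Q$.
\end{itemize}

A \emph{gadget} has an order $k\in\{4,16,64,\dots\}$, a height $h\in[1,\sqrt k]$ and a base point $z_0$. Put
$$\theta=k^{-1/2},\qquad w=2^{-k},\qquad\ell_j=8^{-j}w,$$
and note that $h\theta\le1$. The \emph{site} of the gadget is the rectangle $z_0+(-2w,3w)\times(-2w,2w)$.

We define \emph{tiles} recursively. A tile of generation $j$ is the image of $Q$ under a map
\begin{equation}\label{frame}
G(x,y)=z+\ell_j\,(x,\ sx+o\,\theta y),\qquad s\in\theta\mathbb Z,\quad o\in\{1,-1\},
\end{equation}
and $s$ is its \emph{slope}. The only tile of generation $0$, the \emph{root}, has $z=z_0$, $s=0$ and $o=1$. A tile is \emph{active} if $j<k$ and $|s|<1$. An active tile has ten children, given by the maps $G\circ F_i$ and $G\circ F_i^\pm$. The first six have slope $s$, while $G\circ F_3^\pm$ has slope $s\pm o\theta$ and $G\circ F_4^\pm$ has slope $s\mp o\theta$. Inactive tiles have no children. Since $1/\theta$ is an integer, all slopes lie in $[-1,1]$.

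The core, roof and axis of a tile are the images under $G$ of those of $Q$. The cores and roofs of the active tiles are the \emph{bricks} of the gadget; from now on, ``core'' means the core of an active tile. By $(*)$, the bricks are pairwise disjoint.

A \emph{configuration} is a family of gadgets with disjoint sites in $D$, containing at most two gadgets of each order. Its weight $\omega$ equals $h$ on the bricks of a gadget of height $h$, and equals $1$ elsewhere. Its probability measure is $d\nu=\omega\,dz/Z$, where $Z=\int_D\omega$. The bricks of one gadget have total weight at most $2h\theta w^2\le2w^2$, so $1\le Z\le\frac32$.

\begin{lemma}\label{iso}
The measure of every configuration satisfies $(I_2)$ with an absolute constant $\kappa_1>0$.
\end{lemma}

\begin{proof}
\textbf{\emph{Step 1:}} Let $E\subset D$ be a set whose boundary $\partial E$, relative to $D$, is a finite union of segments. Write $\omega(E)=\int_E\omega$, $P_R=\int_{\partial E\cap R}\omega\,d\mathcal H^1$ and $P=P_D$. We show that
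\begin{equation}\label{perimeter}
\min\{\omega(E),\omega(D\setminus E)\}\le200P^2 .
\end{equation}
This is clear if $P\ge1$. If $P<1$, some horizontal segment and some vertical segment cross $D$ without meeting $\partial E$. Replacing $E$ by its complement if necessary, we may assume that both lie outside $E$. Then every vertical or horizontal line that meets $E$ also meets $\partial E$. So both coordinate projections of $E$ have measure at most $P$, and the part of $E$ outside the bricks has weight at most $P^2$.

It remains to estimate the weight of $E$ in the bricks. The vertical sections of a tile of generation $j$ have length at most $2\theta\ell_j$.

First consider the gadgets with $h\theta w\le8P$. Each contributes at most $2h\theta wP$. We have $k^{-1/2}2^{-k}\le h\theta w\le2^{-k}$, so $h\theta w$ drops by a factor of at least two from one order to the next. These gadgets therefore contribute at most $64P^2$ together.

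For any other gadget, let $j\le k$ be the largest index with $h\theta\ell_j>8P$. Let $R$ be a brick of a tile of generation at most $j$ and slope $s$. It is a union of parallel segments on the lines $y-sx=t$, which we call fibres. Each fibre has horizontal length at least $\ell_j/8>P$, so it is not contained in $E$. Hence a fibre that misses $\partial E$ also misses $E$. Since $|s|\le1$, the values of $t$ whose fibres meet $\partial E$ form a set of measure at most $2P_R/h$. Thus
$$\omega(E\cap R)\le h\cdot P\cdot2P_R/h=2PP_R .$$
Summed over all such bricks in all gadgets, this is at most $2P^2$.

If the gadget has further bricks, then $h\theta\ell_j\le64P$, and these bricks lie in the active tiles $Q'$ of generation $j$. The fibres of the roof of $Q'$ are indexed by an interval of length $\theta\ell_j/4>2P/h$, so one of them misses $E$. This fibre spans the whole width of the convex set $Q'$. Hence every vertical line that meets $E\cap Q'$ also meets $\partial E\cap Q'$, and
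$$\omega(E\cap Q')\le h\cdot2\theta\ell_j\cdot P_{Q'}\le128PP_{Q'} .$$
The tiles $Q'$ are disjoint, so the total is at most $128P^2$. Since $1+64+2+128\le200$, this proves \eqref{perimeter}.

\medskip
\textbf{\emph{Step 2:}} Let $(A,B)$ be $r$-separated. Choose a finite set $A_0\subset A$ such that every point of $A$ is within $r/4$ of $A_0$. Let $v$ be the distance to $A_0$ in the maximum norm. For $r/4<t<r/2$, the set $\{v\le t\}$ is a finite union of squares which contains $A$ and misses $B$. The region $\{r/4<v<r/2\}$ misses $A\cup B$, and $|\nabla v|=1$ almost everywhere. The coarea formula and \eqref{perimeter} give
$$\gamma\ge c\,r\min\{\nu(A),\nu(B)\}^{1/2}.$$
By connectedness, some $z\in[0,1]^2$ is at distance exactly $r/2$ from $A$. The disc $B(z,r/2)$ misses $A\cup B$, so also $\gamma\ge cr^2$. Together these bounds give $r^2m\le C\gamma^2$.
\end{proof}

We set $\kappa_0=3\kappa_1/5$. Now fix a gadget of order $k$ and height $h$ in a configuration, and an integer $n\ge2^{16k}$. Put
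$$L=w\sqrt{nh\theta},\qquad r_*=10^{-5}k\sqrt{h\theta/n}=10^{-5}\,\frac{h^{1/2}k^{3/4}}{n^{1/2}},$$
and let $\lambda_R=n\nu(R)$ for each core $R$ of the gadget. The site $\Omega$ of the gadget satisfies
\begin{equation}\label{site}
\nu(\Omega)\le22w^2,\qquad n\nu(\Omega)\le22\,k^{-3/2}(kL)^2 .
\end{equation}

\begin{lemma}\label{test}
To each choice of signs $\ep_R\in\{1,-1\}$ on the cores of the gadget one can associate a family $\cS$ of cores and a polygon $E\subset\Omega$ with the following properties.
\begin{enumerate}
\item Whether $R\in\cS$ depends only on signs of earlier generations. Changing signs outside $\cS$ changes neither $\cS$ nor $E$.
\item Every core is contained in $E$ or disjoint from it. A core $R\in\cS$ is contained in $E$ exactly when $\ep_R=1$.
\item Every core has $\lambda_R\ge1$, and $kL/27\le\sum_{R\in\cS}\sqrt{\lambda_R}\le kL/16$.
\item The set $E^{r_*}\setminus E$ lies in $\Omega$ and meets no brick, and $n\nu(E^{r_*}\setminus E)\le3\cdot10^{-4}kL$.
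\end{enumerate}
\end{lemma}

\begin{proof}
Take $z_0$ as the origin, and select the root. Whenever an active tile \eqref{frame} with core $R$ is selected, select eight of its children: the six given by the maps $F_i$, and the two given by $F_3^{\pm}$ and $F_4^{\pm}$ with the sign $o\ep_R$. These two pass above $R$ if $\ep_R=1$ and below $R$ otherwise. Let $\cS$ consist of the cores of the selected active tiles.

The axes of the selected inactive tiles join to form the graph of a $1$-Lipschitz function $\psi$ on $[0,w]$ that vanishes at both ends. Extend $\psi$ by zero and put
$$E=\{(x,y):\ -w\le x\le2w,\ -w\le y\le\psi(x)\}.$$
Property (1) is immediate.

Apart from finitely many points, the graph of $\psi$ over $[0,w]$ lies in inactive tiles. So it can enter an active tile only within the closures of the children of that tile. By $(*)$, every point $(x,y)$ of a brick satisfies $|y-\psi(x)|\ge\theta\ell_{k-1}/64=\theta\ell_k/8$. As $\psi$ is $1$-Lipschitz, the bricks are at distance at least $\theta\ell_k/12$ from its graph. The other three sides of $E$ are at distance at least $w/2$ from the root. Thus no brick meets $\partial E$, and (2) follows from the selection rule.

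Since $n\ge2^{16k}$, we have $r_*\le k2^{-8k}\le\theta\ell_k/12$. Hence the $r_*$-neighbourhood of $\partial E$ lies in $\Omega$ and meets no brick. The curve $\partial E$ has length at most $10w$, so this neighbourhood has area at most $20wr_*+\pi r_*^2\le30wr_*$. This gives (4).

A core of generation $j$ has area $\theta\ell_j^2/256$. Therefore
$$\sqrt{\lambda_R}=\frac{8^{-j}L}{16\sqrt Z}\in\Big[\frac{8^{-j}L}{20},\frac{8^{-j}L}{16}\Big],$$
and this is at least $1$ because $n\ge2^{16k}$. To finish the proof of (3), it suffices to show that for each $j<k$ the family $\cS$ has between $\frac348^j$ and $8^j$ cores of generation $j$.

Keep the signs fixed and let $x$ be uniform on $(0,w)$. Let $s_j$ be the slope of the last selected tile over $x$ of generation at most $j$. The eight selected children of an active tile have equal widths, and their slopes differ from that of the parent by $\theta$ once, by $-\theta$ once and by $0$ six times. So $(s_j)$ is a martingale with $\E s_j^2\le j\theta^2/4\le\frac14$. Hence $\PP(|s_j|=1)\le\frac14$. When $|s_j|<1$, there is a selected active tile of generation $j$ over $x$. This gives the required count.
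\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
For each order $k$ take one gadget, with base point $(3w,3w)$ and height $h=\min\{g(k),\sqrt k\}$. The sites $(w,6w)\times(w,5w)$ are disjoint subsets of $D$. On the site of order $k$ we have $k\le\log_2(8/|z|)$. So the density of this configuration has the stated bounds, and $(I_2)$ holds by Lemma \ref{iso}.

For large $n$, let $k$ be the largest order with $2^{16k}\le n$. Then $k\ge(\log n)/64$, and so $r_*\ge c\,r_n(g(c\log n))$ for the gadget of order $k$. We show that $W_\infty(\nu,\nu_n)\ge r_*$ with probability $1-O(k^{-3/2})$.

Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable of mean $n$. Then $\xi=\sum_{i\le N}\delta_{X_i}-n\nu$ is a centred Poisson process. Apply Lemma \ref{test} with $\ep_R=1$ exactly when $\xi(R)>0$. By property (2),
$$n\big(\nu_n(E)-\nu(E)\big)\ge\sum_{R\in\cS}e_R+G_1+G_2-G_3,$$
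where $e_R=\E\,\xi(R)_+$ for each fixed core $R$,
$$G_1=\sum_{R\in\cS}\big(\xi(R)_+-e_R\big),\qquad G_2=\xi\Big(E\setminus\bigcup_{R\in\cS}R\Big),$$
and $G_3$ is the number of indices $n<i\le N$ with $X_i\in\Omega$.

A centred Poisson variable $Y$ with parameter $\lambda\ge1$ has $\E Y^4\le4\lambda^2$. By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge\sqrt\lambda/2$. Hence $e_R\ge\sqrt{\lambda_R}/4$, and property (3) gives $\sum_{R\in\cS}e_R\ge kL/108$.

By property (1), the variables $\mathbf 1_{R\in\cS}(\xi(R)_+-e_R)$ are orthogonal, so $\E G_1^2\le n\nu(\Omega)$. Again by (1), conditioning on $\cS$ and on the signs in $\cS$ fixes $E$ and does not affect the Poisson process outside the cores of $\cS$. So $\E G_2^2\le n\nu(\Omega)$. Finally, $\E G_3\le\sqrt n\,\nu(\Omega)\le22\cdot2^{-k}kL$.

By \eqref{site} and the inequalities of Chebyshev and Markov, all of $|G_1|$, $|G_2|$ and $G_3$ are at most $kL/1000$ with probability $1-O(k^{-3/2})$. On this event, property (4) gives
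$$n\big(\nu_n(E)-\nu(E)\big)\ge kL/200>n\nu(E^{r_*}\setminus E).$$
By \eqref{hall}, $W_\infty(\nu,\nu_n)\ge r_*$.
\end{proof}

\subsection{Proof of Theorem \ref{minimax}}

We first determine how the Leighton--Shor bound depends on the size of the density.

\begin{lemma}\label{thin}
Let $n\ge2$ and $\Lambda\ge2$. Suppose that $\nu$ has a density on $D$ whose average over every axis-parallel square in $D$ of side at least $n^{-1/2}$ lies in $[\frac12,\Lambda]$. Then, with an absolute constant $C$,
$$\E W_\infty(\nu,\nu_n)\le C\eta,\qquad\eta:=\Lambda^{1/2}(\log n)^{3/4}n^{-1/2}.$$
\end{lemma}

\begin{proof}
We may assume $\eta\le\frac12$, and hence $\Lambda\le n$. Let $r\in[\eta,\frac12]$ be a power of $\frac12$; then $r\ge n^{-1/2}$. Divide $D$ into squares of side $r$, and join two squares when they share a side. For a signed measure $\xi$ put $\|\xi\|_*=\max|\xi(U)|/|\partial U|$, where $U$ runs over the nonempty proper unions of squares and $|\partial U|$ counts edges. Lemma \ref{gale} shows that $W_\infty(\nu,\nu_n)\le3r$ if $\|\nu_n-\nu\|_*\le r^2/8$.

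Let $\mu$ be uniform on $D$, let $M=\lceil2n\Lambda\rceil$, and put $W=W_\infty(\mu,\mu_M)$. Only mass within distance $W$ of the relative boundary of $U$ needs to cross that boundary, so $\|\mu_M-\mu\|_*\le2rW+\pi W^2$. Lemma \ref{LSlemma} gives $(\E W^4)^{1/4}\le C\eta/\Lambda$. Thus
$$\E\|\mu_M-\mu\|_*^2\le Cr^2\eta^2/\Lambda^2 .$$

As a distribution on the squares, $\mu$ is a mixture of $\nu$, with weight $1/\Lambda$, and another distribution. With probability at least $\frac12$, at least $n$ of the $M$ samples come from the first component. Condition on the components of all samples, and suppose that this event holds. Then, on the squares, $M(\mu_M-\mu)=Y+Y'$, where $Y$ has the law of $n(\nu_n-\nu)$ and $Y'$ is independent of $Y$. With an independent copy $\widetilde Y$ of $Y$, Jensen's inequality and the triangle inequality give
$$\E\|Y\|_*^2\le\E\|Y-\widetilde Y\|_*^2\le4\,\E\|Y+Y'\|_*^2 .$$
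Therefore
$$\E\|\nu_n-\nu\|_*^2\le8(M/n)^2\,\E\|\mu_M-\mu\|_*^2\le Cr^2\eta^2,$$
and $\PP(W_\infty(\nu,\nu_n)>3r)\le C\eta^2/r^2$. Multiplying by $r$ and summing over the admissible values of $r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
The upper bound is the smaller of the bounds in Theorem \ref{upper} and Lemma \ref{thin}. For the lower bound we may assume that $n$ exceeds an absolute constant, because the minimax risk is nonincreasing in $n$. We use a hypercube of densities, as in Assouad's method.

\medskip
\textbf{\emph{Step 1:}} Let $k$ be the largest order with $2^{16k}\le n$, and let $h=\min\{\Lambda/2,\sqrt k\}$. Then $r_*\ge c\,r_n(\Lambda)$. Let $\nu$ be the measure of a configuration made of two translates of the gadget of order $k$ and height $h$. For a core $R$ of the first gadget, let $R'$ be the corresponding core of the second, and put $a_R=1/(4\sqrt{\lambda_R})\le\frac14$.

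For signs $\sigma=(\sigma_R)$, define $\nu_\sigma$ by multiplying the density of $\nu$ by $1+\sigma_Ra_R$ on $R$ and by $1-\sigma_Ra_R$ on $R'$. This is a probability measure whose density lies between $\frac12$ and $\frac54h\le\Lambda$. By Lemmas \ref{iso} and \ref{basic}(1), it belongs to $\cP(\kappa,\Lambda)$.

\medskip
\textbf{\emph{Step 2:}} Draw $\sigma$ uniformly and sample $X=(X_1,\dots,X_n)$ from $\nu_\sigma$. Then draw $\sigma'$ from the posterior distribution, independently of $\sigma$ given $X$. The likelihood is a product over $R$ of functions of $\sigma_R$, so the posterior is a product measure.

Let $\chi_R=\mathbf 1_{\sigma_R\ne\sigma'_R}$. Put $\ep_R=\sigma'_R$ if $\chi_R=1$, and let $\ep_R$ be a new independent fair sign otherwise. Given $X$, the pairs $(\sigma_R,\sigma'_R)$ are independent and each is exchangeable. Hence the $\ep_R$ are independent fair signs, independent of the family $(\chi_R)$.

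Changing one sign $\sigma_R$ changes the law of $X$ by a Kullback--Leibler divergence of
$$2\lambda_Ra_R\log\frac{1+a_R}{1-a_R}\le8\lambda_Ra_R^2=\frac12 .$$
By Pinsker's inequality and convexity, the laws of $X$ given $\sigma_R=1$ and given $\sigma_R=-1$ are at total variation distance at most $\frac12$. So any guess of $\sigma_R$ based on $X$ is wrong with probability at least $\frac14$. In particular $\E\chi_R\ge\frac14$.

\medskip
\textbf{\emph{Step 3:}} Apply Lemma \ref{test} to the first gadget with the signs $\ep_R$. Since $n(\nu_{\sigma'}-\nu_\sigma)(R)=\frac12\ep_R\chi_R\sqrt{\lambda_R}$, we have $n(\nu_{\sigma'}-\nu_\sigma)(E)=G+G'$, where
$$G=\frac12\sum_{R\in\cS}\mathbf 1_{\ep_R=1}\,\chi_R\sqrt{\lambda_R},\qquad G'=\frac12\sum_{R\notin\cS,\ R\subset E}\ep_R\chi_R\sqrt{\lambda_R}.$$
Properties (1) and (3) give $\E G\ge kL/432$ and $0\le G\le kL/32$. Hence $\PP(G\ge kL/864)\ge\frac1{27}$. Given $\cS$, the signs in $\cS$ and $(\chi_R)$, the remaining signs are still independent and fair. So $\E(G')^2\le n\nu(\Omega)$. By \eqref{site}, for large $n$ we have $G+G'\ge kL/1000$ with probability at least $\frac1{30}$.

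The measures $\nu_\sigma$ and $\nu$ agree outside the bricks. On the last event, property (4) and \eqref{hall} therefore give $W_\infty(\nu_\sigma,\nu_{\sigma'})\ge r_*$. The pairs $(X,\sigma)$ and $(X,\sigma')$ have the same law, so by the triangle inequality every estimator satisfies
$$2\,\E W_\infty(\nu_\sigma,\widehat\nu)\ge\E W_\infty(\nu_\sigma,\nu_{\sigma'})\ge r_*/30 .$$
This proves the lower bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
(1) Apply Theorem \ref{example} with $g(t)=\max(1,t)^{2\beta-3/2}$. This gives the density and the lower bound. The average of $\log_2(8/|z|)$ over a square in $D$ of side at least $n^{-1/2}$ is at most $C\log n$. By Jensen's inequality, Lemma \ref{thin} applies with $\Lambda=C(\log n)^{2\beta-3/2}$, and it gives the matching upper bound.

(2) By Theorem \ref{upper} only the lower bounds are needed, and it suffices to treat $d=2$. For $q=2$, use (1) with $\beta=1$.

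For $q<2$, take the uniform measure on a unit segment, identified with $[0,1]$. It satisfies $(I_1)$ and hence $(I_q)$. Moreover $W_\infty(\nu,\nu_n)\ge|\nu_n([0,\frac12])-\frac12|$, and the expectation of the right side is of order $n^{-1/2}$.

For $q>2$, take $\rho(x,y)=(q-1)y^{q-2}$ on $D$, which satisfies $(I_q)$ by Lemma \ref{basic}(2). Let $r^q=\log n/(4qn)$. Along the bottom side of $D$ there are $\lfloor1/r\rfloor$ disjoint open squares of side $r$, each of mass $r^q$. Each contains no sample with probability $(1-r^q)^n\ge n^{-1/(2q)}$, so the expected number of empty squares tends to infinity. These events are pairwise negatively correlated. By Chebyshev's inequality some square is empty with probability tending to one, and then $W_\infty(\nu,\nu_n)\ge r/2$.
\end{proof}

\begin{rem}
We have determined the worst rate when the isoperimetric profile is a power of $m$. Proposition \ref{profile} also applies to other profiles, but it is not always sharp, as the case $q<2$ shows. We do not know the exact condition on a profile, between $m^{1/2}$ and the powers $m^{1-1/q}$ with $q<2$, that guarantees the rate $n^{-1/2}$.
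\end{rem}

\begin{thebibliography}{99}

\bibitem{BL} S.~Bobkov and M.~Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc. \textbf{261} (2019), no.~1259.

\bibitem{Borell} C.~Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. \textbf{6} (1975), 111--136.

\bibitem{DW} J.~Ding and M.~Wirth, \emph{Correlation length of the two-dimensional random field Ising model via greedy lattice animal}, Duke Math. J. \textbf{172} (2023); arXiv:2011.08768.

\bibitem{FG} N.~Fournier and A.~Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields \textbf{162} (2015), 707--738.

\bibitem{Gale} D.~Gale, \emph{A theorem on flows in networks}, Pacific J. Math. \textbf{7} (1957), 1073--1082.

\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev, \emph{On the rate of convergence of empirical measures in $\infty$-transportation distance}, Canad. J. Math. \textbf{67} (2015), 1358--1383.

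\bibitem{GTS2} N.~Garc\'ia Trillos and D.~Slep\v cev, \emph{A variational approach to the consistency of spectral clustering}, Appl. Comput. Harmon. Anal. \textbf{45} (2018), 239--281.

\bibitem{GNS} A.~Gonz\'alez-Sanz, M.~Nutz and A.~J.~Stromme, \emph{Finite-sample bounds for regularized optimal transport}, arXiv:2606.25947 (2026).

\bibitem{JR} H.~Jylh\"a and T.~Rajala, \emph{$L^\infty$ estimates in optimal mass transportation}, J. Funct. Anal. \textbf{270} (2016); arXiv:1508.05205.

\bibitem{KM} J.~Korman and R.~J.~McCann, \emph{Optimal transportation with capacity constraints}, Trans. Amer. Math. Soc. \textbf{367} (2015), 1501--1521.

\bibitem{Laakso} T.~J.~Laakso, \emph{Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\R^n$}, Bull. London Math. Soc. \textbf{34} (2002), 667--676.

\bibitem{LS} T.~Leighton and P.~Shor, \emph{Tight bounds for minimax grid matching with applications to the average case analysis of algorithms}, Combinatorica \textbf{9} (1989), 161--187.

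\bibitem{LLL} A.~Liu, J.-G.~Liu and Y.~Lu, \emph{On the rate of convergence of empirical measure in $\infty$-Wasserstein distance for unbounded density function}, Quart. Appl. Math. \textbf{77} (2019), 811--829; arXiv:1807.08365.

\bibitem{NWB} J.~Niles-Weed and Q.~Berthet, \emph{Minimax estimation of smooth densities in Wasserstein distance}, Ann. Statist. \textbf{50} (2022), 1519--1540.

\bibitem{Racke} H.~R\"acke, \emph{Optimal hierarchical decompositions for congestion minimization in networks}, Proc. 40th ACM Symposium on Theory of Computing, 2008, 255--264.

\bibitem{SY} P.~W.~Shor and J.~E.~Yukich, \emph{Minimax grid matching and empirical measures}, Ann. Probab. \textbf{19} (1991), 1338--1348.

\bibitem{Thomassen} C.~Thomassen, \emph{Isoperimetric inequalities and transient random walks on graphs}, Ann. Probab. \textbf{20} (1992), 1592--1600.

\end{thebibliography}

\end{document}
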